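\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Proof of the Jesse--Sun--Hwang Boundedness Theorem for a
Set-Membership Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since a set estimate is useful only while it stays bounded, we revisit the
theorem of Jesse, Sun and Hwang that the shape matrices of their
set-membership observer are uniformly bounded above and below. We keep their
standing conditions: two-sided bounds on the input ellipsoids, two rank
conditions, and a nondegenerate first observer. For their algorithm, the
upper bound follows in two lines from their assumed lower bound on the
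propagation weight, without observability. For arbitrary weights bounded
away from $0$ and $1$, the directions of bounded width form an invariant
subspace, and their Gramian condition forces it to be the whole space. Under
the Gramian condition, the same idea covers exactly trace-minimizing weights
with no bounds assumed on them.
\end{abstract}

\section{Introduction}

A set-membership observer encloses the state of a system whose inputs are
unknown but bounded. Every step involves an overapproximation, so one has to
show that the enclosure does not grow without limit. Jesse, Sun and Hwang
\cite{JSH} split a linear system into a strongly observable part and a weakly
unobservable part, enclose each part in an ellipsoid, and fuse the two. Their
main theorem \cite[Theorem~2]{JSH} states that the fused shape matrix is
uniformly bounded above and below, given bounds on the weights and input
ellipsoids and a lower bound on an observability Gramian.

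\textit{Related works:} Recursive ellipsoidal estimation goes back to
\cite{Sch,BR}, and minimum-trace weights are studied in \cite{DWP}. The shape
matrix obeys a Riccati-type recursion, for which Kalman filtering offers two
standard methods. One accumulates information over an observation window
\cite{DP,Li}. The proof in \cite{JSH} is of this kind. It derives a lower
bound and a time-dependent upper bound, and separates two cases by growth
rate. In the harder case it uses the lower bound and a lemma of \cite{Li} to
invert the propagation step, unrolls the result, and treats the first window
separately. The other method constructs a stabilizing gain and compares the
filter with the resulting suboptimal one \cite{AM}.

Closest in spirit to our argument is \cite[Theorem~1]{CWZ}, where the exact
set of consistent states is bounded by carrying past measurements forward in
time. That bound does not transfer to the ellipsoids, which are outer
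approximations of the exact set. Individual directions of a Riccati recursion
were studied in \cite{GK}, and the description of observability by invariant
subspaces is classical \cite{Won}.

\textit{Contributions:} We prove \cite[Theorem~2]{JSH} from two observations.
First, for the weight rule of \cite{JSH}, the assumed lower bound on the
weight is already an upper bound on the ellipsoid. Second, for any weights
bounded away from $0$ and $1$, the directions of bounded width form a
subspace that contains the measured directions and is invariant under the
dynamics. Either observation, the second together with the Gramian condition,
gives the upper bound. Neither needs a lower bound on the shape matrix, an
inversion of the propagation step, an unrolled recursion or a comparison
filter. We use no lemma of \cite{JSH} and no theorem of filtering theory, and
we prove the bounds on the first observer that \cite{JSH} takes for granted.
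As a by-product, under the Gramian condition, the weight bounds can be
dropped when the weights minimize the trace exactly.

Section II fixes the problem and Section III recalls the observer. The proof
is in Section IV, followed by two examples in Section V and conclusions in
Section VI.

\section{Preliminaries and Problem Setup}

For $K\succ0$, let $\mathcal E(c,K)=\{x:(x-c)^TK^{-1}(x-c)\le1\}$. Its
half-width in a unit direction $v$ is $\|K^{1/2}v\|$, where $\|\cdot\|$ is
the 2-norm. For a family of symmetric matrices, $Z\asymp I$ means that
$mI\preceq Z\preceq m'I$ with constants $0<m\le m'<\infty$ common to the
family. For scalars we write $z\asymp1$. Since $z/(z-1)=1+1/(z-1)$,
\begin{equation}\label{eq:conj}
z-1\asymp1\quad\Longrightarrow\quad z\asymp1\ \text{ and }\
\frac{z}{z-1}\asymp1 .
\end{equation}

The system is
\[
\Sigma:\quad \dot x=Ax+Bw,\qquad y=Cx+Dw\in\mathbb R^{n_y}.
\]

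\begin{assumption}\label{ass:data}
The initial state lies in $\mathcal E(\hat x_0,K_0)$, and
$w(t)\in\mathcal E(c_w(t),K_w(t))$ with $K_w(t)\asymp I$ for $t\ge0$.
\end{assumption}

At the times $t_k=k\Delta t$ the observer returns an ellipsoid
$\mathcal E(\hat x_k,\hat P_k)$, and the goal is to prove $\hat P_k\asymp I$.
This concerns the shape matrices alone. The centers, the containment results
of \cite{JSH} and the smoothness of $w$ assumed there will play no role.

\section{Observer Design}\label{sec:obs}

The construction in this section is that of \cite{JSH}.

\subsection{System Decomposition}
An invertible matrix $P_1$ gives coordinates $\col(x_1,x_2)=P_1x$ of
dimensions $n_1,n_2\ge1$. Here $x_1$ is the state of the strongly observable
subsystem $\Sigma_1$. With $u_2=\col(x_1,w)$, the other subsystem is
\[
\Sigma_2:\quad \dot x_2=A_4x_2+B_2'u_2,\qquad y=C_2x_2+D_2'u_2 .
\]
As in \cite[Section III-C]{JSH}, $B_2'$ and $D_2'$ have full row rank. We
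write $\Phi$ for the invertible matrix $e^{A_4\Delta t}$.

\subsection{Set-Membership Observer for $\Sigma_1$}
The estimate of $x_1$ is a ball. After regrouping
\cite[Eqs.~(7), (8)]{JSH}, its radius is
\begin{align}
\epsilon_1(t)&=\kappa_0\|e^{Et}\|
 +\kappa_1\int_0^t\|e^{Es}\|\,g(t-s)\,ds,\label{eq:eps}\\
g(t)&=\delta\,(1-\epsilon^le^{-at/\epsilon})+\kappa_2e^{-at/\epsilon}.\notag
\end{align}
Here $E$ is Hurwitz, $a>0$, $0<\epsilon<1$ and $l,\kappa_2\ge0$. Moreover
$\kappa_0=\|P_1K_0P_1^T\|^{1/2}>0$ and $\kappa_1=\|F\|\sqrt{n_y(l+1)}$, where
$F$ is the observer gain. We take the observer to be \emph{nondegenerate}:
$\delta>0$ and $F\ne0$. This is implicit in \cite{JSH}, which uses a positive
lower bound on $\epsilon_1$, and the theorem is false without it
(Remark~\ref{rem:nondeg}).

\subsection{Ellipsoidal Set-Membership Observer for $\Sigma_2$}
We abbreviate the matrices $\hat P_{2,k}$, $\hat P_{2,k|k-1}$, $M_{2,k}$ of
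\cite{JSH} to $X_k$, $Y_k$, $M_k$. Starting from $X_0\succ0$, the propagation
and measurement steps for $k\ge1$ are
\begin{align}
Y_k&=\frac{\Phi X_{k-1}\Phi^T}{\alpha_k}+\frac{\Delta t\,M_k}{1-\alpha_k},
\label{eq:prop}\\
X_k^{-1}&=(1-\beta_k)Y_k^{-1}+\beta_kC_2^TG_k^{-1}C_2,\label{eq:meas}
\end{align}
where
\begin{align*}
M_k&=\int_0^{\Delta t}e^{A_4s}B_2'K_{u,k}(t_k-s)B_2'^Te^{A_4^Ts}\,ds,\\
G_k&=D_2'K_{u,k}(t_k)D_2'^T,\\
K_{u,k}(t)&=\diag\Big(\gamma_k\epsilon_1^2(t)I_{n_1},\
 \frac{\gamma_k}{\gamma_k-1}K_w(t)\Big),\\
\gamma_k&=1+\sqrt{\tr K_w(t_k)/(n_1\epsilon_1^2(t_k))}.
\end{align*}
The measurement step appears in \cite{JSH} both as \eqref{eq:meas} and in an
equivalent gain form. The weights there satisfy $\alpha_k,\beta_k\in(0,1)$.
We also admit $\beta_k\in\{0,1\}$ whenever the right side of \eqref{eq:meas}
is positive definite. Algorithm~1 of \cite{JSH} chooses $\beta_k$ to minimize
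$\tr X_k$ and sets
\begin{equation}\label{eq:rule}
\alpha_k=\frac{\sqrt{\tr M_k}}
{\sqrt{\tr M_k}+\sqrt{\tr(\Phi X_{k-1}\Phi^T)}} .
\end{equation}
Other choices are allowed by \cite[Remark~1]{JSH}.

\subsection{Fusion of Set-Membership Estimates}
The shape matrix for the full state is
\begin{align}
\hat P_k&=P_1^{-1}\diag\Big(\mu_k\epsilon_1^2(t_k)I_{n_1},\
 \frac{\mu_k}{\mu_k-1}X_k\Big)P_1^{-T},\label{eq:fuse}\\
\mu_k&=1+\sqrt{\tr X_k/(n_1\epsilon_1^2(t_k))}.\notag
\end{align}

\section{Performance Analysis}

By the \emph{standing conditions} we mean Assumption~\ref{ass:data} and the
setting of Section~\ref{sec:obs}, including the rank conditions and
nondegeneracy. They are in force throughout. We first bound the data of the
recursion.

\begin{lemma}\label{lem:data}
$\epsilon_1(t)\asymp1$, $M_k\asymp I$ and $G_k\asymp I$.
\end{lemma}
\begin{proof}
This is a direct check, carried out in Appendix~\ref{app:data}.
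\end{proof}

The substance of the theorem is the upper bound on $X_k$. For the rule
\eqref{eq:rule} it is immediate.

\begin{lemma}[The Weight Rule]\label{lem:rule}
If $\alpha_k$ is given by \eqref{eq:rule} and $\inf_k\alpha_k>0$, then
$\sup_k\|X_k\|<\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:rule}, $\tr(\Phi X_{k-1}\Phi^T)\le\alpha_k^{-2}\tr M_k$. The
right side is bounded by Lemma~\ref{lem:data}, and $\Phi$ is invertible.
\end{proof}

The analysis in \cite{JSH} does not depend on \eqref{eq:rule}, so we also
treat arbitrary weights. The next two assumptions correspond to
\cite[Assumptions 4 and 5]{JSH}.

\begin{assumption}\label{ass:weights}
There are constants such that
$0<\underline\alpha\le\alpha_k\le\overline\alpha<1$ and
$0<\underline\beta\le\beta_k\le\overline\beta<1$ for all $k$.
\end{assumption}

\begin{assumption}\label{ass:gram}
For some integer $r\ge0$, some $\rho>0$ and all $k\ge r$,
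\[
W_k:=\sum_{j=0}^r(\Phi^{-T})^jC_2^TG_{k-j}^{-1}C_2\Phi^{-j}\succeq\rho I .
\]
\end{assumption}

\begin{lemma}[Directions of Bounded Width]\label{lem:sub}
Under Assumptions \ref{ass:weights} and \ref{ass:gram},
$\sup_k\|X_k\|<\infty$.
\end{lemma}
\begin{proof}
Keep one term of \eqref{eq:meas} at a time. With \eqref{eq:prop} and
Lemma~\ref{lem:data}, this gives, for $k\ge1$,
\begin{equation}\label{eq:two}
X_k\preceq c\,\Phi X_{k-1}\Phi^T+dI,\qquad X_k^{-1}\succeq\eta\,C_2^TC_2,
\end{equation}
where $c=1/(\underline\alpha(1-\overline\beta))$ and $d,\eta>0$ are
constants. Consider the linear subspace
\[
V=\{v\in\mathbb R^{n_2}:\ \sup\nolimits_k\|X_k^{1/2}v\|<\infty\}.
\]
By the first inequality, $\Phi^Tv\in V$ implies $v\in V$, that is,
$\Phi^{-T}V\subseteq V$. Multiplying the second by $X_k^{1/2}$ on both sides
gives $\|X_k^{1/2}C_2^T\|^2\le1/\eta$, so $V$ contains the range of $C_2^T$.
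Hence $V$ contains the range of every $(\Phi^{-T})^jC_2^T$, and therefore the
range of $W_r$, which is $\mathbb R^{n_2}$. Taking for $v$ the coordinate
vectors shows that $\tr X_k$ is bounded.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Uniform Boundedness]\label{thm:main}
Assume the standing conditions and at least one of the following:
\begin{itemize}
\item[(a)] $\alpha_k$ is given by \eqref{eq:rule} and $\inf_k\alpha_k>0$;
\item[(b)] Assumptions \ref{ass:weights} and \ref{ass:gram} hold, however the
weights are chosen.
\end{itemize}
Then there are $\underline P,\overline P\succ0$ with
$\underline P\preceq\hat P_k\preceq\overline P$ for all $k\ge0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rule} or Lemma~\ref{lem:sub}, $X_k$ is bounded. For any
weights, \eqref{eq:prop} gives $Y_k\succeq\Delta t\,M_k$, so
\begin{equation}\label{eq:low}
X_k^{-1}\preceq(\Delta t\,M_k)^{-1}+C_2^TG_k^{-1}C_2\qquad(k\ge1),
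\end{equation}
which is bounded by Lemma~\ref{lem:data}. Thus $X_k\asymp I$. As
$\epsilon_1\asymp1$, we get $\mu_k-1\asymp1$, and then \eqref{eq:conj} and
\eqref{eq:fuse} give $\hat P_k\asymp I$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~2]{JSH}, which concerns Algorithm~1 there,
include (a). So case (a) alone proves that theorem and shows that its Gramian
assumption is redundant. Case (b) covers the other weights to which the
original proof applies. The inequalities
$\overline\alpha,\overline\beta<1$ are tacit in \cite{JSH}, whose estimates
divide by $1-\overline\alpha$ and $1-\overline\beta$. Case (a) does not need
them, and Example~2 shows that case (b) does.
\end{remark}

\begin{remark}
The stable case \cite[Lemma~5]{JSH}, which has no Gramian assumption, can
also be read off \eqref{eq:two}. Its hypothesis implies $c\|\Phi\|^2<1$, and
$\|X_k\|\le c\|\Phi\|^2\|X_{k-1}\|+d$.
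\end{remark}

\begin{remark}
Lemma~\ref{lem:sub} gives explicit constants if they are wanted. Take
$d\ge\|X_0\|$ and $1/\eta\ge\|C_2X_0C_2^T\|$, and put $h_0=1/\eta$,
$h_j=ch_{j-1}+d\|C_2\Phi^{-j}\|^2$. By \eqref{eq:two} and induction on $j$,
$\|C_2\Phi^{-j}X_k^{1/2}\|^2\le h_j$ for all $k$. Hence
$\|X_k\|\le(h_0+\dots+h_r)/\sigma^2$, where $\sigma>0$ is the least singular
value of $\col(C_2,C_2\Phi^{-1},\dots,C_2\Phi^{-r})$.
\end{remark}

\begin{remark}\label{rem:nondeg}
Nondegeneracy is necessary. If $\delta=0$ or $F=0$, then $\epsilon_1(t)\to0$
by \eqref{eq:lim} below. Since
$\tr(P_1\hat P_kP_1^T)=n_1\mu_k^2\epsilon_1^2(t_k)$, an upper bound on
$\hat P_k$ then forces $\mu_k\epsilon_1^2(t_k)\to0$. By \eqref{eq:fuse}, this
rules out a positive definite lower bound.
\end{remark}

Lemma~\ref{lem:rule} shows that assuming bounds on computed weights can come
close to assuming the conclusion. The subspace argument can avoid such
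bounds altogether. Put $p_k=\sqrt{\tr(\Phi X_{k-1}\Phi^T)}$ and
$q_k=\sqrt{\Delta t\tr M_k}$. The minimizer of
$\tr Y_k=p_k^2/\alpha_k+q_k^2/(1-\alpha_k)$ is $p_k/(p_k+q_k)$, which in
general differs from \eqref{eq:rule}. The following supplement is not needed
for Theorem~\ref{thm:main}.

\begin{theorem}[Trace-Minimizing Weights]\label{thm:opt}
Assume the standing conditions and Assumption~\ref{ass:gram}. At every step,
let $\alpha_k=p_k/(p_k+q_k)$ and let $\beta_k$ minimize $\tr X_k$ over its
admissible values in $[0,1]$. Then $\hat P_k\asymp I$.
\end{theorem}
\begin{proof}
The argument of Lemma~\ref{lem:sub} is adapted in Appendix~\ref{app:opt}.
\end{proof}

\section{Illustrative Examples}

Both examples use $n_1=1$, $w\in\mathbb R^2$ and
\[
A_4=\begin{bsmallmatrix}0&1\\0&0\end{bsmallmatrix},\quad
C_2=\begin{bsmallmatrix}0&0\\1&0\end{bsmallmatrix},\quad
B_2'=[\,0\ \ I_2\,],\quad D_2'=[\,I_2\ \ 0\,].
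\]

\subsection{Example 1: Double Integrator}
Let the weights satisfy Assumption~\ref{ass:weights}. The measurement puts
$e_1=\col(1,0)$ in $V$, and invariance adds
$\Phi^{-T}e_1=\col(1,-\Delta t)$. These vectors span the plane, so
Assumption~\ref{ass:gram} holds with $r=1$. The ellipsoids stay bounded,
although $\Sigma_2$ is unstable and its velocity is never measured.

\subsection{Example 2: Weights Approaching One}
Let $e_2=\col(0,1)$. Since $C_2e_2=0$, \eqref{eq:prop} and \eqref{eq:meas}
give
\[
e_2^TX_k^{-1}e_2\le(1-\alpha_k)(1-\beta_k)\,\|M_k^{-1}\|/\Delta t .
\]
Thus $\|X_k\|\to\infty$ if $\alpha_k\to1$ or $\beta_k\to1$, even though
Assumption~\ref{ass:gram} holds.

\section{Conclusion}

Under the standing conditions, the boundedness theorem of \cite{JSH} reduces
to an upper bound on one matrix sequence. For the original algorithm, that
bound follows at once from the assumed lower bound on $\alpha_k$. For
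arbitrary weights bounded away from $0$ and $1$, it follows from the Gramian
condition, because the directions of bounded width form an invariant
subspace.

\appendices

\section{Proof of Lemma \ref{lem:data}}\label{app:data}
The function $g$ is continuous, nonnegative and bounded, and it tends to
$\delta$. Hence $\epsilon_1$ in \eqref{eq:eps} is continuous and positive on
$[0,\infty)$. Since $E$ is Hurwitz, dominated convergence gives
\begin{equation}\label{eq:lim}
\lim_{t\to\infty}\epsilon_1(t)=\kappa_1\delta\int_0^\infty\|e^{Es}\|\,ds .
\end{equation}
This limit is finite, and it is positive by nondegeneracy. So
$\epsilon_1\asymp1$. With $K_w\asymp I$ we obtain $\gamma_k-1\asymp1$, and
\eqref{eq:conj} gives $K_{u,k}(t)\asymp I$. Therefore $G_k$ and $M_k$ lie
between fixed positive multiples of
\[
D_2'D_2'^T\quad\text{and}\quad
\int_0^{\Delta t}e^{A_4s}B_2'B_2'^Te^{A_4^Ts}\,ds,
\]
respectively. Both are positive definite by the rank conditions.\hfill$\square$

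\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
A minimizing $\beta_k$ exists, because $\tr X_k$ is continuous in $\beta_k$
and tends to infinity at $1$ if $1$ is not admissible. By the proof of
Theorem~\ref{thm:main}, it suffices to bound $X_k$ above. Suppose instead
that $s_k:=\max_{j\le k}\tr X_j\to\infty$, and consider the subspace
\[
V=\{v:\ \|X_k^{1/2}v\|=o(\sqrt{s_k})\}.
\]

Let $J$ be either $Y_k^{-1}$ or $C_2^TG_k^{-1}C_2$. For $0\le\theta<1$, the
matrix $(1-\theta)X_k^{-1}+\theta J$ is an admissible right side of
\eqref{eq:meas}. The trace of its inverse is therefore least at $\theta=0$,
where its derivative is $\tr X_k-\tr(X_kJX_k)$. Hence
$\tr(X_kJX_k)\le\tr X_k$. (This is the first-order condition familiar from
optimal experimental design \cite{Kie}.) In particular,
\begin{equation}\label{eq:foc}
\|Y_k^{-1/2}X_k\|\le\sqrt{s_k},\qquad
\|G_k^{-1/2}C_2X_k\|\le\sqrt{s_k}.
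\end{equation}
The second bound and $G_k\asymp I$ give $\|C_2X_kC_2^T\|=O(\sqrt{s_k})$, so
$V$ contains the range of $C_2^T$.

Next, $p_k$ is bounded away from zero by \eqref{eq:low}, and $q_k\asymp1$.
Thus
\[
\frac1{\alpha_k}=1+\frac{q_k}{p_k}=O(1),\qquad
\frac1{1-\alpha_k}=1+\frac{p_k}{q_k}=O(\sqrt{s_k}).
\]
If $\Phi^Tv\in V$, then \eqref{eq:prop} and $s_{k-1}\le s_k$ give
$v^TY_kv=o(s_k)$. By Cauchy--Schwarz and the first bound in \eqref{eq:foc},
\[
v^TX_kv\le\|Y_k^{1/2}v\|\,\|Y_k^{-1/2}X_kv\|=o(s_k),
\]
so $v\in V$. As in Lemma~\ref{lem:sub}, $V$ contains the range of $W_r$ and
is the whole space. Hence $\tr X_k=o(s_k)$. But $s_k\to\infty$ forces
$\tr X_k=s_k$ for infinitely many $k$, a contradiction.\hfill$\square$

\end{document}
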